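\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\pf}{\noindent{\it Proof} }
\newcommand{\done}{\hfill$\blacksquare$\medskip}
\title{Random Sign Structure in $1+1$ Dimensions:\\ The First Sign Change Occurs at Time $\exp(p^{-1/2+o(1)})$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Give a space-time Gaussian autoregression independent signs, each negative with probability $p$. Its total prediction coefficient is then the $\pm1$ directed path sum of Nguyen, Spivak and Shklovskii. In $1+1$ dimensions we prove that, as $p\to0$, this sum first changes sign at time $\exp(p^{-1/2+o(1)})$. Its amplitude-weighted average sign falls from one to zero on the same scale. The lower bound disproves the disordering time $\exp(p^{-1/3+o(1)})$ predicted by Baldwin, Laumann and Spivak. In $1+1$ and $2+1$ dimensions, for every $0<p<1/2$, the sign changes infinitely often and the weighted average sign tends to zero. We do not prove that the unweighted average sign tends to zero.
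\end{abstract}

\section{Introduction}
Let $\{X_t\}_{t\ge0}$ be the random walk on $\mathbb{Z}^d$ with steps uniform on $\{0,\pm e_1,\dots,\pm e_d\}$, and let $P$ be its transition matrix. Let $S(t,x)$, $t\ge1$, $x\in\mathbb{Z}^d$, be independent signs, each equal to $-1$ with probability $p\in(0,1/2)$. We write ${\bf P}_x,{\bf E}_x$ for the walk and $\PP,\E$ for the signs. The sign process and its mean over the walk are
$$
H_T=\prod_{t=1}^T S(t,X_t),\qquad A_T={\bf E}_0[H_T].
$$

These quantities describe prediction in a Gaussian field. Fix $0<\theta<\sqrt2-1$, let $\varepsilon(t,x)$ be independent $N(0,1)$ variables, and consider the autoregression
\begin{equation}\label{field}
Z(t,x)=\theta\sum_yP(x,y)S(t+1,y)Z(t+1,y)+\varepsilon(t,x),
\end{equation}
where $t\ge0$ counts steps into the past. Given the signs, this is a Gaussian field with sign structure in the sense of Khare \cite{khare}, and a space-time version of his Ornstein--Uhlenbeck example. The coefficients that predict $Z(0,0)$ from $Z(T,\cdot)$ add up to $\theta^TA_T$ (see Section 2). We ask over what distance this sum keeps its sign when negative signs are rare.

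Two measures of the bias of the sign are
$$
D_T=\E[\mathrm{sign}\,A_T],\qquad
\tilde D_T=\frac{\E[\,|A_T|\,\mathrm{sign}\,A_T]}{\E|A_T|}.
$$
The first is the order parameter of \cite{nss}. The second weights each configuration of signs by its amplitude.

\begin{thm}\label{one}
Let $d=1$. There are absolute constants $c,C>0$ such that the following hold with $T_+=\exp(Cp^{-1/2}\log^2(1/p))$.
\begin{itemize}
\item[(a)] $\PP\{A_T>0\mbox{ for all }T\le\exp(cp^{-1/2})\}\to1$ as $p\to0$.
\item[(b)] $\PP\{A_T<0\mbox{ for some }T\le T_+\}\to1$ as $p\to0$.
\item[(c)] For each $\epsilon>0$ there is $c_\epsilon>0$ such that, for all small $p$, $\tilde D_T\ge1-\epsilon$ whenever $T\le\exp(c_\epsilon p^{-1/2})$.
\item[(d)] For all small $p$, $\tilde D_T\le T^{-1/5}$ whenever $T\ge T_+$.
\end{itemize}
\end{thm}

Thus the time $\tau$ of the first sign change satisfies
$$
\frac{\log\log\tau}{\log(1/p)}\longrightarrow\frac12\quad\mbox{in probability, as }p\to0.
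$$
For this same model, Baldwin, Laumann and Spivak \cite[Eq.~(15)]{bls} predicted that $D_T$ decays on the scale $\exp(\mathrm{const}\cdot p^{-1/3}\log(1/p))$. Part (a) shows that $D_T=1-o(1)$ far beyond that scale.

The second theorem does not require $p$ to be small. It includes $d=2$, where the simulations in \cite{bls} indicate a stable sign.

\begin{thm}\label{two}
Let $d\in\{1,2\}$ and $0<p<1/2$. Almost surely, $A_T>0$ for infinitely many $T$ and $A_T<0$ for infinitely many $T$. Moreover, for $T\ge2$,
$$
\tilde D_T\le C(p)\,T^{-1/4}\quad(d=1),\qquad
\tilde D_T\le C(p)\,(\log T)^{-1/2}\quad(d=2).
$$
\end{thm}

For $d\ge3$ and small $p$, a classical second moment bound shows that the sign persists (see Section 2). We do not prove that $D_T\to0$. For the decay time of $D_T$, only the lower bound is established here.

\section{Preliminaries}
Write (\ref{field}) as $Z=BZ+\varepsilon$, with solution $Z=\sum_kB^k\varepsilon$. The matrix $B$ has zero diagonal, and its absolute row and column sums are at most $\theta$. The precision matrix $(I-B)^\top(I-B)$ therefore has diagonal entries at least $1$, and off-diagonal absolute row sums at most $2\theta+\theta^2<1$. So it has the form $-Q\circ\mathcal{S}$ of \cite{khare}, where $\mathcal{S}$ is a sign matrix and $Q$ is a symmetric generator with killing at every state. Iterating (\ref{field}) shows that the conditional mean of $Z(0,0)$ given $Z(T,\cdot)$ is
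$$
\theta^T\sum_y{\bf E}_0[H_T1_{\{X_T=y\}}]\,Z(T,y).
$$

Let $\FF_t$ be generated by the signs up to time $t$, and put
$$
m=1-2p,\qquad \xi(t,x)=S(t,x)/m-1,\qquad \sigma^2=m^{-2}-1,\qquad b=2/m.
$$
Each $\xi(t,x)$ has mean zero and variance $\sigma^2$, and $|\xi|\le b$. Define
$$
\psi_t(y)=m^{-t}{\bf E}_0[H_t1_{\{X_t=y\}}],\qquad u_t=P\psi_t,\qquad W_t=\sum_xu_t(x)=m^{-t}A_t.
$$
Then
\begin{equation}\label{rec}
u_{t+1}=P\big((1+\xi(t+1,\cdot))u_t\big),\qquad
W_{t+1}-W_t=\sum_x\xi(t+1,x)u_t(x).
\end{equation}
We write $\|\cdot\|$ for the $\ell^2$ norm, so $\|u_{t+1}\|\le\|u_t\|/m$. The vector $u_t$ is never zero, since just one path reaches $(t+1)e_1$ in $t+1$ steps. As $W_t$ is a martingale of mean one, the sequence
$$
a_t:=\E|W_t|=1/\tilde D_t
$$
is nondecreasing.

Let $G_T=\sum_{t=1}^TP^{2t}(0,0)$. This has order $\sqrt T$ for $d=1$, has order $\log T$ for $d=2$, and is bounded for $d\ge3$. Expanding over the meetings of two independent walks gives $\E W_T^2\le\sum_{k\ge0}(\sigma^2G_T)^k$, as in \cite{bolt}. For $d\ge3$ and small $p$, it follows that $\tilde D_T\ge1-O(p)$. By Doob's inequality, all the $A_T$ are then positive with probability $1-O(p)$.

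We use two standard facts about the walk when $d=1$. First, for $|z|\le N/2$ and $0<t<N$,
\begin{equation}\label{llt}
{\bf P}_0\{X_t=y\mid X_N=z\}\le C/\sqrt{\min(t,N-t)}.
\end{equation}
To see this, tilt the steps exponentially so that their mean is $z/N$. The bridge is unchanged, and the three step probabilities stay bounded below. The local limit theorem, which is uniform over such step laws, bounds every $k$-step probability by $C/\sqrt k$ and gives $X_N=z$ probability at least $c/\sqrt N$.

Second, we use Hoeffding's inequality \cite{hoef}. The mean of $k$ samples from a population in $[-1,1]$, drawn with or without replacement, differs from the population mean by more than $v$ with probability at most $2e^{-kv^2/2}$. This applies to bridges, whose increments are exchangeable. In maximal form it gives ${\bf P}_0\{\max_{t\le k}X_t\ge z\}\le e^{-z^2/2k}$.

\section{History}
Khare \cite{khare} introduced the sign process in order to extend Dynkin's isomorphism and its prediction formulas to fields with covariances of both signs. Such fields are now also studied as gauge-twisted free fields; see Lupu \cite{lupu}. Directed sums with random signs go back to Nguyen, Spivak and Shklovskii \cite{nss}, who proposed a transition between a biased and an unbiased sign in hopping conduction. Derrida, Evans and Speer \cite{des} treated complex weights rigorously on trees. Kim and Huse \cite{kh} argued that rare large domains destroy the bias when the paths are pinned by disorder.

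The closest earlier work is \cite{bls}, which is heuristic and numerical. Its recursions (16) and (18), with weights $\pm1$, are our cases $d=1$ and $d=2$. Its amplitude at time $T+1$ has the law of $(2d+1)^{T+1}A_T$ times one more independent sign, so its order parameter is $(1-2p)D_T$.

Several of our tools adapt arguments for positive weights. The use of the truncated Green function in Lemma \ref{quad} is due to Carmona and Hu \cite{ch}. Lemma \ref{frac} follows the fractional moment method of Comets and Vargas \cite{cv} and the change of measure of Lacoin \cite{lac}. Lemma \ref{speed} is an analogue of the logarithmic velocity bounds for action minimizers of Khanin, Khmelev and Sobolevskii \cite{kks}. The steps that deal with cancellation are Lemmas \ref{cone}, \ref{ann} and \ref{force}.

\section{Persistence of the Sign}
In this section $d=1$. The source of the exponent $1/2$ is as follows. During a block of $n$ steps, with $pn$ a small constant, the walk seldom meets a negative site, and it spreads over $\sqrt n$ positions. To obstruct it takes about $\sqrt n$ extra negative sites, which has probability $e^{-c\sqrt n}$. We show that cancellations cannot accumulate over unobstructed blocks.

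Fix $\eta=1/144$ and integers $n,J$. Block $j$ consists of the times $(j-1)n+1,\dots,jn$, for $1\le j\le J$. Reset all signs with $|x|>Jn$ to $+1$. This does not affect walks from the origin. Let $\Pi=P^n$, and let $M_j$ be the product, in increasing time order, of the matrices $P(x,y)S(t,y)$ over block $j$. Let $R_j(x,y)$ be the probability that the walk goes from $x$ to $y$ during block $j$ and meets a negative site. Entrywise,
\begin{equation}\label{dom}
|M_j|\le\Pi,\qquad |M_j-\Pi|\le2R_j,\qquad R_j\le\Pi.
\end{equation}
We call block $j$ {\bf good} if
$$
(\Pi R_j\Pi)(x,z)\le\eta\,\Pi^3(x,z)\quad\mbox{whenever }|z-x|\le n.
$$
We say that the {\bf start is good} if $(R_1\Pi)(0,z)\le\eta\,\Pi^2(0,z)$ whenever $|z|\le n$. Both properties survive if negative signs are made positive.

\subsection{The deterministic estimate}
Goodness says nothing about fast paths. The first lemma shows that they carry little weight.

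\begin{lem}\label{speed}
There is $c_0>0$ such that the following holds for large $n$ and $J\le e^{c_0\sqrt n}$. Let ${\bf P}'$ have density proportional to $\prod_{i=1}^Jf_i(X_{in})$ with respect to ${\bf P}_x$, where $1/2\le f_i\le3/2$. Then ${\bf P}'\{|X_N-x|>n\}\le\eta$ for $N\in\{2n,3n\}$.
\end{lem}

\pf Put $N_k=2^kN$ and $v_k=(X_{N_k}-x)/N_k$. Let $k_*\le\log_2J$ be the least $k\ge0$ with $N_k\ge Jn$, and let $v=1/(3k_*+3)$.

Given the path from time $N_k$ onwards, its initial piece is a bridge reweighted by at most $3\cdot2^k$ of the factors. Its density with respect to the bridge is therefore at most $27^{2^k}$. By Hoeffding's inequality, for $1\le k\le k_*$,
$$
{\bf P}'\{|v_{k-1}-v_k|>v\}\le2\,(27e^{-nv^2/2})^{2^k}.
$$
The same bound with $k=k_*$ holds for ${\bf P}'\{|v_{k_*}|>v\}$, because $d{\bf P}'/d{\bf P}_x\le3^J\le27^{2^{k_*}}$. For small $c_0$ and large $n$, the number $nv^2$ is large enough that these bounds sum to at most $\eta$. Outside these events $|v_0|\le1/3$. \done

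For a function $h$ with values in $[1/2,3/2]$, define
$$
\chi_J=h,\qquad \chi_j=M_{j+1}\chi_{j+1},\qquad \varphi_j=\Pi\chi_{j+1}\qquad(0\le j<J),
$$
and put $\varphi_j\equiv1$ for $j\ge J$. Thus $\varphi_j$ is $\chi_j$ with the signs in the nearest block ignored. Although $\chi_j$ may be negative near a negative site, $\varphi_j$ stays positive and controls it.

\begin{lem}\label{cone}
Let $n,J$ be as in Lemma \ref{speed}, and suppose that blocks $2,\dots,J$ are good. Then, for $0\le j\le J$,
\begin{equation}\label{ind}
\tfrac12\Pi\varphi_{j+1}\le\varphi_j\le\tfrac32\Pi\varphi_{j+1},\qquad |\chi_j|\le3\varphi_j.
\end{equation}
In particular $\varphi_j>0$. If the start is also good, then $\chi_0(0)>0$.
\end{lem}

\pf The inequalities are immediate for $j=J$ and $j=J-1$. Let $j\le J-2$ and assume them at all higher levels. Write $\chi_{j+1}=\varphi_{j+1}+r$. By (\ref{dom}),
$$
|r|\le2R_{j+2}|\chi_{j+2}|\le6R_{j+2}\varphi_{j+2}\le9R_{j+2}\Pi\varphi_{j+3}.
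$$
For $i>j$ we have $\varphi_i=f_i\cdot\Pi\varphi_{i+1}$ with $1/2\le f_i\le3/2$, and $f_i=1$ for $i\ge J$. Hence $z\mapsto\Pi^3(x,z)\varphi_{j+3}(z)$ is proportional to the law of $X_{3n}$ under a measure of the type in Lemma \ref{speed}. Using that lemma for $|z-x|>n$ and goodness for $|z-x|\le n$, we obtain
$$
\Pi|r|\le18\eta\,\Pi^3\varphi_{j+3}\le72\eta\,\Pi\varphi_{j+1}=\tfrac12\Pi\varphi_{j+1}.
$$
Since $\varphi_j=\Pi\varphi_{j+1}+\Pi r$, the first part of (\ref{ind}) follows. Also
$$
|\chi_j|\le\Pi|\chi_{j+1}|\le\tfrac32\Pi\varphi_{j+1}\le3\varphi_j,
$$
which completes the induction. If the start is good, the same argument with $N=2n$ gives
$$
|\chi_0(0)-\varphi_0(0)|\le9R_1\Pi\varphi_2(0)\le18\eta\,\Pi^2\varphi_2(0)\le\tfrac12\varphi_0(0).
$$
Hence $\chi_0(0)>0$. \done

\subsection{The random case}
Fix $0<\alpha\le\eta/8$, and take $n=\lfloor\alpha/p\rfloor$ and $\mu=m^n\ge1-2\alpha$. For $0\le i<k\le J$ and $|x|\le in$, put
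$$
U_{ik}(x)=\sum_y|(M_{i+1}\cdots M_k)(x,y)|,\qquad V_{ik}(x)=(\Pi M_{i+2}\cdots M_k1)(x),
$$
and let $U_{ii}=1$. For later use we allow the density of negative signs to vary.

\begin{lem}\label{ann}
After decreasing the absolute constant $c_0$, the following holds for small $p$ and $J\le e^{c_0\sqrt n}$. Suppose that the signs are independent, each negative with some probability in $[p,2p]$. Then all blocks are good with probability at least $1-e^{-c_0\sqrt n}$, and
$$
\E U_{ik}(x)\le6\,\E V_{ik}(x)+e^{-c_0\sqrt n}\mu^{k-i}\le20\mu^{k-i},\qquad
\E V_{ik}(x)^-\le e^{-c_0\sqrt n}\mu^{k-i}.
$$
\end{lem}

\pf Give the sites weights in $[0,w]$ with total at most $n$, and let $Y$ be the total weight of the negative sites. Then $\E e^{Y/w}\le e^{2p(e-1)n/w}\le e^{\eta/2w}$, so
\begin{equation}\label{cher}
\PP\{Y>\eta\}\le e^{-\eta/2w}.
\end{equation}
The ratio $(\Pi R_j\Pi)(x,z)/\Pi^3(x,z)$ is at most such a $Y$, the weights being the probabilities that the bridge visits the sites of its middle third. For $|z-x|\le n$, (\ref{llt}) allows $w=C/\sqrt n$. At most $CJn^2$ such pairs have a bridge that can reach $[-Jn,Jn]$. Thus the event $E_j$ that block $j$ is not good satisfies
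$$
\PP(E_j)\le\delta:=CJn^2e^{-c_1\sqrt n}
$$
with $c_1$ absolute. If $c_0\le c_1/4$, then $10^5J\delta\le e^{-c_0\sqrt n}$ for small $p$.

We now use induction on $k-i$, and drop indices. Let $E=E_{i+2}\cup\dots\cup E_k$. Off $E$, apply Lemma \ref{cone} to blocks $i+1,\dots,k$ with $h^\pm(y)=1\pm\frac12\mathrm{sign}\,(M_{i+1}\cdots M_k)(x,y)$. It gives $V>0$ and
$$
U=\chi_i^+(x)-\chi_i^-(x)\le3\varphi_i^+(x)+3\varphi_i^-(x)=6V,
$$
where the superscripts refer to the two choices of $h$. Therefore, in all cases,
$$
U\le6V+(U+6|V|)1_E,\qquad V^-\le|V|1_E.
$$
On $E_j$, bound $|M_j|$ by $\Pi$. The blocks before $j$, the blocks after $j$ and the event $E_j$ are independent. The induction hypothesis for the two shorter products gives
$$
\E[U1_{E_j}]\le400\,\delta\mu^{k-i-1},\qquad \E[|V|1_{E_j}]\le400\,\delta\mu^{k-i-2}.
$$
Sum over $j$, and use $\mu\ge1/2$ and $\E V\le\mu^{k-i-1}$. \done

\noindent{\it Proof of Theorem \ref{one}(a)} Take $\alpha=\eta/8$ and $J=\lfloor e^{c_0\sqrt n}\rfloor$. With probability $1-O(p^{1/3})$, no negative site can be reached from the origin by time $p^{-1/3}$. For the remaining times in the first block, (\ref{llt}) allows $w=Cp^{1/6}$ in (\ref{cher}). A union bound over $|z|\le n$ shows that the start is good with probability tending to one.

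Suppose that the start and all blocks are good, and let $T\le Jn$. Make all signs after time $T$ positive and take $h=1$. Then $A_T=\chi_0(0)$, which is positive by Lemma \ref{cone}. \done

\noindent{\it Proof of Theorem \ref{one}(c)} Take $J=\lfloor e^{c_0\sqrt n}\rfloor$. By (\ref{dom}), $|A_{Jn}|\le|V_{0J}(0)|+2(R_1U_{1J})(0)$. Here $R_1$ is independent of $U_{1J}$, and $\E\sum_yR_1(0,y)\le pn\le\alpha$. Also $\E V_{0J}(0)=\mu^{J-1}$. Lemma \ref{ann} gives
$$
a_{Jn}\le\frac{1+40\alpha}{1-2\alpha}+2e^{-c_0\sqrt n}.
$$
Choose $\alpha$ small in terms of $\epsilon$, and recall that $a_t$ is nondecreasing. \done

Lemma \ref{ann} also lets us apply the fractional moment method to signed sums.

\begin{lem}\label{frac}
For small $p$ there is $\ell\le2p^{-10}$ such that $\E\sum_y|\psi_{k\ell}(y)|^{1/2}\le e^{-k}$ for all $k\ge1$.
\end{lem}

\pf Take $\alpha=\eta/8$, and let $\ell=Jn$ be the least multiple of $n$ that is at least $p^{-10}$. Under $\PP'$, raise the probability of a negative sign to $p'=p+p^9$ at the sites with $t\le\ell$ and $|x|\le p^{-6}$. There are $O(p^{-16})$ such sites, so
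$$
\E'[(d\PP/d\PP')^2]=\Big(1+\frac{p^{18}}{p'(1-p')}\Big)^{O(p^{-16})}\le2.
$$
Separating the walks that leave this strip,
$$
\E'V_{0J}(0)\le m^{\ell-n}\big((1-2p^9)^{\ell-n}+2e^{-p^{-12}/2\ell}\big)\le2m^{\ell-n}e^{-1/p}.
$$
As $\|\psi_\ell\|_1=m^{-\ell}U_{0J}(0)$, Lemma \ref{ann} gives $\E'\|\psi_\ell\|_1\le2e^{-c_0\sqrt n}$. By two uses of the Cauchy--Schwarz inequality,
$$
\E\sum_y|\psi_\ell(y)|^{1/2}\le\big(2(2\ell+1)\,\E'\|\psi_\ell\|_1\big)^{1/2}\le e^{-1}.
$$
For general $k$, split paths at the multiples of $\ell$, and use $|\sum z_i|^{1/2}\le\sum|z_i|^{1/2}$, independence and translation invariance. \done

\section{Loss of the Sign}
In this section $d\in\{1,2\}$. We first show that one large coordinate of $u_t$ gives a chance to reverse the sign of $W_t$. We then show that such chances keep arising.

\subsection{Forcing a sign change}
\begin{lem}\label{force}
For every $K$ there are an integer $\nu$ and a number $q>0$, depending only on $K,p,d$, such that for $s\in\{-1,1\}$, on the event $sW_t\ge0$,
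\begin{equation}\label{rev}
\E[(sW_{t+\nu})^-\mid\FF_t]\ge q\,\big(K\|u_t\|_\infty-|W_t|\big).
\end{equation}
If $d=1$, $p$ is small and $K=p^{-4}$, we can take $\nu\le6p^{-1}\log(1/p)$ and $q=\exp(-C_1p^{-1/2}\log^2(1/p))$, with $C_1$ absolute.
\end{lem}

\pf Put $u=su_t$, and translate so that $|u(0)|=\|u\|_\infty$. Let $|x|$ denote the maximum norm. For integers $w\le r$ and $N$, consider the following event $E$.
\begin{itemize}
\item At time $t+1$, for $|x|\le r$, the sign is $-1$ if $u(x)>0$ and $+1$ otherwise.
\item At the next $N$ times, all signs with $|x|\le w$ are $+1$.
\end{itemize}
Its conditional probability is at least $p^{(2r+1)^d}(1-p)^{N(2w+1)^d}$. Put $\nu=N+1$ and
$$
h(x)={\bf E}_x\big[m^{-\#\{1\le k\le N:\ |X_k|\le w\}}\big]\ge1.
$$
Averaging over the signs that $E$ does not prescribe,
\begin{align*}
\E[sW_{t+\nu}\mid\FF_t,E]&=-\frac1m\sum_{|x|\le r}|u(x)|h(x)+\sum_{|x|>r}u(x)h(x)\\
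&\le|W_t|-\|u\|_\infty\Big(h(0)-(2r+1)^d-\sum_{|x|>r}(h(x)-1)\Big).
\end{align*}
By Jensen's inequality, it suffices to make the last bracket at least $K$. With $w=N$ and $r=2N$ the bracket is $m^{-N}-(4N+1)^d$, which tends to infinity.

For $d=1$ and small $p$, take instead
$$
w=\lceil p^{-1/2}\rceil,\qquad N=\lceil5p^{-1}\log(1/p)\rceil,\qquad r=w+\lceil13p^{-1/2}\log(1/p)\rceil.
$$
The walk killed outside $[-w,w]$ has the eigenfunction $\cos(\pi x/(2w+2))$, with eigenvalue at least $1-w^{-2}\ge1-p$. This function is largest at $0$, so $h(0)\ge((1-p)/m)^N\ge p^{-9/2}$. For $|x|>r$,
$$
h(x)-1\le m^{-N}e^{-(r-w)^2/2N}\le p^{-11}p^{16},
$$
and at most $2N$ of these terms are nonzero. The bracket is thus at least $p^{-4}$, and the probability of $E$ has the stated lower bound. \done

To turn (\ref{rev}) into a probability we will use the Cauchy--Schwarz inequality and the following consequence of (\ref{rec}):
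\begin{equation}\label{sec}
\E[W_{t+\nu}^2\mid\FF_t]\le W_t^2+\sigma^2\nu m^{-2\nu}\|u_t\|^2.
\end{equation}

\subsection{A quadratic form}
Let $k_0$ be the least integer with $\sigma^2G_{k_0}\ge2$. It exists because $d\le2$, and $k_0=O(p^{-2})$ when $d=1$. Given $\beta\ge1$, put $L=72b^4\beta$ and
$$
N_t=\sum_{k=0}^{k_0-1}\|P^ku_t\|^2,\qquad F_t=W_t^2+LN_t,\qquad \bar F_t=\E[F_{t+1}\mid\FF_t].
$$
Note that $\|u_t\|^2\le N_t\le k_0\|u_t\|^2$. We call the time $t$ {\bf concentrated} if
$$
Lk_0\|u_t\|_\infty>\sqrt{F_t}.
$$
If $K\ge2Lk_0$, the right side of (\ref{rev}) is at least $q\sqrt{F_t}$ at such a time.

\begin{lem}\label{quad}
At every time,
$$
\E[N_{t+1}\mid\FF_t]\ge N_t+\|u_t\|^2,\qquad
L\|u_t\|^2\le\bar F_t-F_t\le\sigma^2(1+Lk_0)\|u_t\|^2.
$$
If $t$ is not concentrated, then $\beta\,\mathrm{Var}(F_{t+1}\mid\FF_t)\le(\bar F_t-F_t)\bar F_t$.
\end{lem}

\pf Write $u=u_t$, $\xi_x=\xi(t+1,x)$ and $g(x)=\sum_{k=1}^{k_0}P^{2k}(0,x)$. Then $g(0)=G_{k_0}$ and $\sum_xg(x)=k_0$. By (\ref{rec}),
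$$
\E[N_{t+1}\mid\FF_t]=N_t-\|u\|^2+\|P^{k_0}u\|^2+\sigma^2G_{k_0}\|u\|^2,
$$
and $\E[W_{t+1}^2\mid\FF_t]=W_t^2+\sigma^2\|u\|^2$. The first assertions follow.

With $\Gamma=1+Lg$, the random part of $F_{t+1}$ is
$$
2\sum_x\xi_xu(x)(\Gamma*u)(x)+\Gamma(0)\sum_x\xi_x^2u(x)^2+\sum_{x\ne y}\xi_x\xi_yu(x)u(y)\Gamma(x-y).
$$
If $t$ is not concentrated, then $|\Gamma*u|\le|W_t|+Lk_0\|u\|_\infty\le2\sqrt{F_t}$, and
$$
\sum_yu(y)^2\Gamma(x-y)^2\le2\|u\|^2+2L^2k_0^2\|u\|_\infty^2\le4F_t.
$$
So the first sum has variance at most $16b^2F_t\|u\|^2$, and the other two variances add up to at most $8b^4F_t\|u\|^2$. Hence $\beta\,\mathrm{Var}(F_{t+1}\mid\FF_t)\le72b^4\beta F_t\|u\|^2\le(\bar F_t-F_t)\bar F_t$. \done

\subsection{The weighted average sign}
We prove Theorem \ref{one}(d) and the bounds on $\tilde D_T$ in Theorem \ref{two}. Take $\beta=2$, and apply Lemma \ref{force} with $K\ge2Lk_0$. When $d=1$ and $p$ is small, take $K=p^{-4}$. Below, $C_p\ge1$ denotes constants depending only on $p$ and $d$. When $d=1$ and $p$ is small, each is at most a fixed power of $1/p$.

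For $y\ge0$ we have $\sqrt y\ge1+\frac12(y-1)-\frac12(y-1)^2$. Apply this to $y=F_{t+1}/\bar F_t$. If $t$ is not concentrated, Lemma \ref{quad} gives
$$
\E[\sqrt{F_{t+1}}\mid\FF_t]\ge\sqrt{\bar F_t}-\frac{\bar F_t-F_t}{4\sqrt{\bar F_t}}
\ge\sqrt{F_t}+\frac{\bar F_t-F_t}{4\sqrt{\bar F_t}}
\ge\sqrt{F_t}+\frac{\|u_t\|^2}{C_p\sqrt{F_t}}.
$$
The last expression is always at most $2\sqrt{F_t}$. Summing over $t$,
\begin{equation}\label{sum}
\frac1{C_p}\sum_{t<T}\E\frac{\|u_t\|^2}{\sqrt{F_t}}\le\E\sqrt{F_T}+2\sum_{t<T}\E\big[\sqrt{F_t}\,1_{\{t\ \mathrm{concentrated}\}}\big].
\end{equation}

We compare each term with $a_{T+\nu}$. If $sW_t\ge0$, the martingale property gives $\E[|W_{t+\nu}|\mid\FF_t]-|W_t|=2\E[(sW_{t+\nu})^-\mid\FF_t]$. By (\ref{rev}), the last term of (\ref{sum}) is at most
$$
q^{-1}\sum_{t<T}(a_{t+\nu}-a_t)\le q^{-1}\nu\,a_{T+\nu}.
$$
Next, $W_{t+1}-W_t$ has conditional variance $\sigma^2\|u_t\|^2$ and conditional fourth moment at most $3b^4\|u_t\|^4$. H\"older's inequality gives $\E\|u_t\|\le\sqrt3\,b^2\sigma^{-3}\E|W_{t+1}-W_t|$. Consequently $\E\sqrt{F_t}\le C_pa_{t+1}$. Finally, $\E u_t=P^{t+1}(0,\cdot)$. By the Cauchy--Schwarz and Jensen inequalities,
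$$
\E\frac{\|u_t\|^2}{\sqrt{F_t}}\ge\frac{\|\E u_t\|^2}{\E\sqrt{F_t}}\ge\frac{P^{2t+2}(0,0)}{C_p\,a_{T+\nu}}.
$$
Thus (\ref{sum}) yields
$$
\tilde D_{T+\nu}^{\,2}\le\frac{C_p}{q\,G_T}.
$$
This gives both bounds in Theorem \ref{two}. With the values of $q$ and $\nu$ in Lemma \ref{force}, it gives Theorem \ref{one}(d) when $C$ is large enough. \done

\subsection{The first sign change}
We prove Theorem \ref{one}(b). Let $d=1$, let $p$ be small, and take $C\ge8C_1$. Let $T$ be the largest multiple of $\ell$ that is at most $T_+/2$, with $\ell$ from Lemma \ref{frac}. Take $\beta=32\log T$. Then $2Lk_0\le p^{-4}$, so we may again use $K=p^{-4}$.

We first need a crude deterministic bound. For a finitely supported $v$,
$$
v(x+2)-v(x-1)=3\big(Pv(x+1)-Pv(x)\big).
$$
Summing along a residue class modulo $3$ gives $\|v\|_\infty\le3\|Pv\|_1$. Since $u_t$ is supported on $2t+3$ sites, (\ref{rec}) implies $\|u_t\|\le10T\|u_{t+1}\|$ for $t<T$. Also $\|u_t\|^2\le F_t\le4T\|u_t\|^2$ for $t\le T$. Hence
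$$
T^{-4}\le F_{t+1}/F_t\le T^4,\qquad F_{t+1}/\bar F_t\ge T^{-8}\qquad(t<T).
$$

For $y\ge T^{-8}$ we have $\log y\ge y-1-\beta(y-1)^2$, as one checks separately for $y\ge1/2$ and $y<1/2$. If $t$ is not concentrated, Lemma \ref{quad} therefore gives
$$
\E[\log F_{t+1}\mid\FF_t]\ge\log\bar F_t-\frac{\bar F_t-F_t}{\bar F_t}\ge\log F_t.
$$
Let $I_t$ count the concentrated times before $t$. Then $\log F_t+4I_t\log T$, $t\le T$, is a submartingale. It starts at a nonnegative value and has increments bounded by $8\log T$. By Azuma's inequality, its final value exceeds $-T^{2/3}$ with probability tending to one.

On the other hand, Lemma \ref{frac} and Markov's inequality give $\|u_T\|\le\|\psi_T\|_1\le e^{-T/\ell}$ with probability tending to one. Then $\log F_T\le\log(4T)-2T/\ell$. On both events together,
$$
I_T\ge\frac{T}{4\ell\log T}\ge\nu\lceil\sqrt T\rceil.
$$

Select the first concentrated time, then the first concentrated time at least $\nu$ steps later, and so on. These are stopping times. With probability tending to one, at least $\lceil\sqrt T\rceil$ of them precede $T$. At such a time $t$, if $W_t\ge0$, then (\ref{rev}) and (\ref{sec}) give
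$$
\PP\{W_{t+\nu}<0\mid\FF_t\}\ge\frac{q^2}{1+\sigma^2\nu m^{-2\nu}}\ge q^3.
$$
The probability that $W_t\ge0$ for all $t\le T+\nu$ is thus at most $o(1)+(1-q^3)^{\sqrt T}$, which tends to zero. \done

\subsection{Infinitely many sign changes}
It remains to prove the first assertion of Theorem \ref{two}. Fix $p$, and choose $\epsilon>0$ with $16\sigma^2k_0\epsilon^2m^{-2}\le1/4$.

\begin{lem}\label{return}
For every $t_0$, with conditional probability at least $1/2$ given $\FF_{t_0}$, there is $t\ge t_0$ with $|W_t|\le2\|u_t\|/\epsilon$.
\end{lem}

\pf Condition on $\FF_{t_0}$ and write $w=|W_{t_0}|$. Let $\rho$ be the first time $t\ge t_0$ with $\|u_t\|>\epsilon w$. We may assume that $\rho>t_0$, so $w>0$ and $\|u_{t\wedge\rho}\|\le\epsilon w/m$. Lemma \ref{quad} and optional stopping for $N_t$ give
\begin{equation}\label{fin}
\E\sum_{t_0\le t<\rho}\|u_t\|^2\le k_0\epsilon^2w^2m^{-2}.
\end{equation}
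For $0\le h\le1$, the process $Y_t=\langle u_t,P^{T-t}h\rangle$, $t_0\le t\le T$, is a martingale. Its increments have conditional variance at most $\sigma^2\|u_t\|^2$. By (\ref{fin}) and Doob's inequality,
\begin{equation}\label{doob}
\PP\Big\{\max_{t_0\le t\le T\wedge\rho}|Y_t-Y_{t_0}|>w/4\Big\}\le1/4.
\end{equation}

Let $h$ be the indicator of a cube $\Lambda_T$ centred at $0$, whose radius is a large fixed multiple of $\sqrt T$. By the central limit theorem, $|Y_{t_0}|\ge w/2$ for all large $T$. Hence, with probability at least $\PP\{\rho=\infty\}-1/4$, we have both $\rho=\infty$ and
$$
\|u_T\|^2\ge Y_T^2/|\Lambda_T|\ge w^2/(16|\Lambda_T|).
$$
Since $d\le2$, the series $\sum_T1/|\Lambda_T|$ diverges. So (\ref{fin}) forces $\PP\{\rho=\infty\}\le1/4$.

Now take $h=1$ in (\ref{doob}) and let $T\to\infty$. With probability at least $1/2$, $\rho$ is finite and $|W_\rho|\le2w\le2\|u_\rho\|/\epsilon$. \done

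Fix $s\in\{-1,1\}$, and let $t$ be the first time supplied by Lemma \ref{return}. Suppose that $sW_t\ge0$. If $\|u_t\|_\infty\le\epsilon'\|u_t\|$, for a sufficiently small constant $\epsilon'>0$, apply the Berry--Esseen theorem to (\ref{rec}). It shows that $sW_{t+1}<0$ with conditional probability at least $\frac12\PP\{N(0,1)>2/(\epsilon\sigma)\}$. Otherwise, apply Lemma \ref{force} with $K=(1+2/\epsilon)/\epsilon'$. The right side of (\ref{rev}) is then at least $q\|u_t\|$, and (\ref{sec}) bounds the conditional probability of $sW_{t+\nu}<0$ below by a positive constant.

Thus there is $c(p)>0$ such that, for every $t_0$,
$$
\PP\{sW_t<0\mbox{ for some }t\ge t_0\mid\FF_{t_0}\}\ge c(p)\quad\mbox{almost surely}.
$$
The same bound then holds given any later $\sigma$-field. By L\'evy's zero--one law, each of these events has probability one. \done

For $d=2$, the second moment bound of Section 2 shows that $A_T$ stays positive, with probability close to one, up to time $e^{c/p}$ when $c$ is small. The sign changes of Theorem \ref{two} can therefore lie far beyond the range of simulations. We have not determined their time scale in that dimension.

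\begin{thebibliography}{99}
\bibitem{bls} C. L. Baldwin, C. R. Laumann and B. Spivak, The sign phase transition in the problem of interfering directed paths, {\it Phys. Rev. B} 97 (2018); arXiv:1709.03516.
\bibitem{bolt} E. Bolthausen, A note on the diffusion of directed polymers in a random environment, {\it Comm. Math. Phys.} 123 (1989).
\bibitem{ch} P. Carmona and Y. Hu, Strong disorder implies strong localization for directed polymers in a random environment, {\it ALEA} 2 (2006).
\bibitem{cv} F. Comets and V. Vargas, Majorizing multiplicative cascades for directed polymers in random media, {\it ALEA} 2 (2006).
\bibitem{des} B. Derrida, M. R. Evans and E. R. Speer, Mean field theory of directed polymers with random complex weights, {\it Comm. Math. Phys.} 156 (1993).
\bibitem{hoef} W. Hoeffding, Probability inequalities for sums of bounded random variables, {\it J. Amer. Statist. Assoc.} 58 (1963).
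\bibitem{kks} K. Khanin, D. Khmelev and A. Sobolevskii, On velocities of Lagrangian minimizers, {\it Moscow Math. J.} 5 (2005).
\bibitem{khare} K. Khare, Dynkin's isomorphism with sign structure, arXiv preprint (2007).
\bibitem{kh} H. Kim and D. A. Huse, Interfering directed paths and the sign phase transition, {\it Phys. Rev. B} 83 (2011), 052405.
\bibitem{lac} H. Lacoin, New bounds for the free energy of directed polymers in dimension $1+1$ and $1+2$, {\it Comm. Math. Phys.} 294 (2010).
\bibitem{lupu} T. Lupu, An equivalence between gauge-twisted and topologically conditioned scalar Gaussian free fields, arXiv:2209.07901.
\bibitem{nss} V. L. Nguyen, B. Z. Spivak and B. I. Shklovskii, Tunnel hopping in disordered systems, {\it Zh. Eksp. Teor. Fiz.} 89 (1985), 1770.
\end{thebibliography}

\end{document}
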